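# One Dimension per Class: Order-Preserving Complementary-Label Learning with Narrow Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order-preserving losses give non-negative, classifier-consistent risks for complementary-label learning when all scoring functions are allowed. We ask what they learn when the last hidden layer has width $d$ smaller than the number of classes $K$. With noise-free ordinary labels, width two suffices for every $K$. With complementary labels, we prove that the same losses spend one dimension on each of $d$ classes and merge the rest. For cross-entropy, focal, one-versus-all and pairwise logistic losses under long-tailed priors, the accuracy of near-minimizers is asymptotically the mass of the $d$ most frequent classes. For cross-entropy with balanced classes and large $K$, we find the optimal risk exactly and show that minimizers under a score bound have accuracy exactly $(d+1)/K$. This solution is optimal up to a sharp threshold at $K-d\sim(\sqrt2-1)K/\log K$. Weighting the loss restores consistency at width two.

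## 1 Introduction

True labels are expensive, and weakly supervised learning looks for cheaper substitutes. In complementary-label learning (CLL), the annotator names one wrong class per instance (Ishida et al., 2017).

Unbiased risk estimators for CLL can become negative and overfit (Ishida et al., 2019), which led to non-negative alternatives (Chou et al., 2020; Gao and Zhang, 2021). Liu et al. (2023) gave a particularly simple one: negate the scores and apply an ordinary order-preserving loss to the complementary label. They proved consistency for this risk and for a weighted version, and placed no restriction on the model to be trained.

Their consistency theorems concern minimization over all scoring functions. However deep a network is, its scores lie in an affine space whose dimension is at most the width $d$ of its last hidden layer. For noise-free ordinary labels this is harmless once $d\ge2$. We therefore ask: **how many classes does the order-preserving method learn at width $d$?**

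The answer is essentially $d$, even with infinite data, no label noise and arbitrary features. This holds for all four order-preserving losses listed by Liu et al. (2023). It requires neither weight decay nor class imbalance: with balanced classes, the optimum breaks the symmetry and abandons $K-d$ of them.

Section 2 gives the setting and earlier results. Section 3 presents the collapse theorems, Section 4 shows that weighting removes the collapse, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

In this section, we fix notation and review what is known about narrow models.

### 2.1 Problem Formulations

**Ordinary classification.** The label $y\in[K]$ is a measurable function of the instance $x$, with priors $\pi_1\ge\dots\ge\pi_K>0$. A scoring function $g$ predicts $\operatorname{argmax}_jg_j(x)$, with ties going to the smallest index. Its accuracy is $\mathrm{Acc}(g)$. For $d\geq1$, the models of width $d$ are
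$$\mathcal G_d=\{Wh(\cdot)+g_0:\ W\in\mathbb R^{K\times d},\ g_0\in\mathbb R^K,\ h:\mathcal X\to\mathbb R^d\text{ measurable}\}.$$
Write $s(u)$ for the softmax and $\mathrm{sp}(z)=\log(1+e^z)$. We consider the following losses.

| Loss | $\ell(u,y)$ |
|---|---|
| Cross-entropy | $-\log s_y(u)$ |
| Focal, with fixed $\gamma>0$ | $-(1-s_y(u))^\gamma\log s_y(u)$ |
| One-versus-all logistic | $\mathrm{sp}(-u_y)+\sum_{j\ne y}\mathrm{sp}(u_j)$ |
| Pairwise logistic | $\sum_{j\ne y}\mathrm{sp}(u_j-u_y)$ |

With ordinary labels, all four are consistent over $\mathcal G_2$. To see this, give class $y$ the scores
$$u^y_j=M\big(\cos(2\pi(j-y)/K)-\cos^2(\pi/K)\big).\tag{2.1}$$
These vectors lie in a plane, and each loss tends to zero as $M\to\infty$. Every misclassification costs at least a positive constant, so every minimizing sequence has accuracy tending to one.

**Complementary-label learning.** The complementary label is uniform on $[K]\setminus\{y\}$. The order-preserving risk of Liu et al. (2023) is
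$$\bar R(g)=\mathbb E\,L_y(g(x)),\qquad L_y(u)=\frac1{K-1}\sum_{j\ne y}\ell(-u,j).\tag{2.2}$$
By symmetry, $L^*=\inf_uL_y(u)$ does not depend on $y$.

**Conventions.** Put $m=K-d$. Norms are Euclidean unless marked, and asymptotic notation refers to $K\to\infty$. Implied constants depend only on the loss and the fixed parameters of each statement. The same is true of $\eta\in(0,1)$, which may decrease from line to line.

### 2.2 Known Results on Narrow Models

For ordinary cross-entropy with normalized features and many classes, Jiang et al. (2024) describe optimal geometries that keep all classes apart. Dimension lower bounds for convex calibration (Ramaswamy and Agarwal, 2016) use noisy posteriors and can be avoided under low noise (Nueve et al., 2024). Minority collapse (Fang et al., 2021) comes from class imbalance combined with norm constraints.

The closest results concern squared losses. Dang et al. (2023) show that a bias-free, regularized model of width $d$ discards classes rarer than the $d$-th. In their balanced case the optimal geometry is a best rank-$d$ approximation of the identity, which need not single out any class. Scherlis et al. (2022) show, in a quadratic toy model, that increasing returns to a feature's share of a dimension cause all-or-nothing allocation. We borrow this viewpoint. The underlying rank inequality goes back to Fan and Hoffman (1954).

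The risks (2.2) do not reduce to a singular value problem. To our knowledge, their minimizers over narrow models have not been determined before. Mai et al. (2026) attribute the difficulty of many-class CLL to a diluted learning signal. The obstruction found here persists with infinite data.

## 3 Class Collapse under Order-Preserving Losses

In this section, we put the four risks in a common form and then determine their minimizers.

### 3.1 Risk Formulation and Margin Analysis

**Lemma 3.1.** (Normal form) For each loss there are $\Lambda=\Omega(1/K)$, constants $\alpha\in(0,1]$ and $\theta\in\{0,1\}$, and a rule assigning to each $(u,y)$ a shift $v\in u+\mathbb R\mathbf 1$, with the following properties. Write
$$c_y=(L_y(u)-L^*)/\Lambda,\qquad v=ae_y+r\ \text{ with }r_y=0,\qquad\zeta=K^{-1/8}.$$
For large $K$:

- **(N1)** $c_y\ge e^{-\max(a,0)}+0.27\min(\|r\|^2,4)$.
- **(N2)** Uniformly for $\|v\|\le\zeta$,
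$$c_y=1+\alpha\big(\tfrac12\|v\|^2-\langle e_y-\theta\mathbf 1/K,v\rangle\big)+o(|a|+\|v\|^2).$$
- **(N3)** For each probability vector $\mu$ with entries $O(1/K)$, there is one $u$ whose shift, for every $y$, is $\mu-\theta\mathbf 1/K+O(K^{-2})$ entrywise.

The proof is in Appendix A. In these units, a perfectly fitted class costs $0$ and an ignored class costs about $1$.

**Definition 3.1.** (Configuration) A configuration consists of vectors $u^1,\dots,u^K$ in an affine space of dimension at most $d$. We write $c_y$ and $v^y=a_ye_y+r^y$ for the quantities attached to $(u^y,y)$. The cost of the configuration is $\mathcal C=\sum_y\omega_yc_y$, where $\omega_y=\pi_y/\pi_K$. The infimum of the cost is $\mathcal C^*$.

Draw $X_y$ independently from each class. For $g\in\mathcal G_d$, the vectors $g(X_y)$ form a random configuration, and
$$\bar R(g)=L^*+\Lambda\pi_K\,\mathbb E\,\mathcal C.\tag{3.1}$$
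Conversely, every configuration is realized by some $g\in\mathcal G_d$.

The next lemma says that a class gains at most its share $\lambda$ of a dimension, with near-equality only when it is fitted or ignored.

**Lemma 3.2.** Fix $A\ge4$. Suppose that $\lambda\in[0,1]$ and $a^2\le\lambda\|v\|^2$, and put $G=c_y-1+\lambda$.

1. If $c_y\le e^{-A}$, then $a\ge A$, $\|r\|^2\le4c_y$ and $G\ge c_y/2$.
2. If $c_y>e^{-A}$, then $G\ge\eta\big(\lambda+\min(\|v\|^2,1)\big)$.

*Proof.* Note that $(1-\lambda)\|v\|^2\le\|r\|^2$. Together with (N1), this gives part 1.

For part 2, if $\|r\|\ge2$ then $G\ge0.08$. If $1-\lambda\le e^{-A}/2$ then $G\ge e^{-A}/2$. Both cases suffice, so assume that neither holds. Then $\|v\|^2\le2e^A\|r\|^2$.

If $a>0$, then $r\ne0$, and Cauchy–Schwarz gives
$$1\le(e^{-a/2}+a/2)^2\le\big(e^{-a}+\|r\|^2/4\big)\big(1+a^2/\|r\|^2\big).$$
Hence $e^{-\max(a,0)}+\|r\|^2/4\ge1-\lambda$, which is also true for $a\le0$. By (N1),
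$$G\ge0.02\|r\|^2\ge0.01e^{-A}\|v\|^2.$$
Moreover, $G\ge\lambda-|a|\ge(\lambda-\|v\|^2)/2$. These two bounds prove part 2. □

This already limits every model that matches or beats the best constant predictor.

**Corollary 3.1.** Let $K$ be large and $d\le K-2$. If $g\in\mathcal G_d$ has risk at most that of every constant function, then for $0<\delta\le1$,
$$\Pr\Big[g_y(x)-\max_{j\ne y}g_j(x)\ge\delta\Big]=O\big(\delta^{-2}(\pi_1+\dots+\pi_{d+2})\big).$$

*Proof.* The vectors $v^y$ of a configuration span at most $d+2$ dimensions. Let $\lambda_y$ be the diagonal entries of the projection onto their span. Then $a_y^2\le\lambda_y\|v^y\|^2$ and $\sum\pi_y\lambda_y\le\sum_{y\le d+2}\pi_y$. Both parts of Lemma 3.2 give
$$c_y-1+2\lambda_y\ge\eta\min(\|v^y\|^2,1).$$
By (N2) and (N3) with uniform $\mu$, the hypothesis implies $\mathbb E\sum\pi_yc_y\le1+O(1/K)$. Since $1/K\le\pi_1$ and the margin is at most $\sqrt2\|v^y\|$, Markov's inequality finishes the proof. □

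### 3.2 Inconsistency under Long-Tailed Priors

Small margins could still give correct predictions, since scaling down (2.1) preserves its accuracy. Ruling this out requires showing that the optimum does not leave even two dimensions for the remaining classes.

**Theorem 3.1.** Fix one of the four losses, $\varepsilon>0$ and $\kappa\ge1$. Let $d=d_K\le(1-\varepsilon)K$.

1. Suppose that $\pi_1/\pi_K\le\kappa$ and $\mathcal C-\mathcal C^*\to0$. For large $K$, there are a set $T$ of exactly $K-d$ classes and a vector $p$ such that
$$\sum_{y\notin T}c_y+\sum_{y\in T}\|v^y-p\|^2\to0.$$
2. Suppose that $\pi_y\propto\rho(y/K)$, where $\rho:[0,1]\to(0,\infty)$ is fixed, continuous and strictly decreasing. If $g_K\in\mathcal G_d$ and $\bar R(g_K)-\inf_{\mathcal G_d}\bar R=o(K^{-2})$, then
$$\mathrm{Acc}(g_K)=\pi_1+\dots+\pi_d+o(1).$$

The proof is in Appendices B and C. The imbalance in part 2 can be arbitrarily mild. When $2\le d=o(K)$, the accuracy tends to zero, although the same loss and model learn the problem perfectly from ordinary labels.

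### 3.3 Exact Solution for Balanced Classes

For cross-entropy, the error terms can be removed.

**Theorem 3.2.** Take cross-entropy and uniform priors. Fix $\varepsilon>0$, let $K\ge K_0(\varepsilon)$, and let $C_g\ge\log K$. Put $\mathcal G_d'=\{g\in\mathcal G_d:\|g\|_\infty\le C_g\}$.

1. If $m\ge(\sqrt2-1+\varepsilon)K/\log K$, then
$$\inf_{\mathcal G_d}\bar R=\log(K-1)+\frac{m(m-1)}{K(K-1)}\log\frac m{m-1}.\tag{3.2}$$
The minimum over $\mathcal G_d'$ is attained. Every minimizer almost surely gives $m$ classes the same scores up to a shift, and has
$$\mathrm{Acc}(g)=\frac{d+1}K.$$
2. If $2\le m\le(\sqrt2-1-\varepsilon)K/\log K$, then the infimum is strictly below (3.2), and no minimizer over $\mathcal G_d'$ merges $m$ classes in this way.

The proof is in Appendix D. The score bound, also used in the estimation analysis of Liu et al. (2023), makes minimizers exist. It can be arbitrarily large.

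## 4 Recovery via Weighting

Liu et al. (2023) also multiply the loss by a score-dependent weight. Their experiments include the weights $s_j(u)^q$, and their consistency theorem requires a positive floor. For cross-entropy, $q\in(0,1]$ and $\epsilon\in[0,1)$, consider
$$\bar R^w(g)=\mathbb E\,\frac1{K-1}\sum_{j\ne y}\big(s_j(g(x))^q+\epsilon\big)\,\ell(-g(x),j).$$

**Theorem 4.1.** For any priors, $K\ge3$ and $d\ge2$, every minimizing sequence $g_n$ of $\bar R^w$ over $\mathcal G_d$ satisfies
$$\limsup_n\,(1-\mathrm{Acc}(g_n))\le4K\epsilon+\frac{K^3\epsilon\log(1/\epsilon)}{q\log K}.$$
For $\epsilon=0$, the accuracy tends to one.

*Proof.* The sequences $s_j(u)$ and $\ell(-u,j)$ are both ordered like $u_j$. Chebyshev's sum inequality and Jensen's inequality give
$$\sum_js_j(u)\ell(-u,j)\ge\frac1K\sum_j\ell(-u,j)\ge\log K.$$
If the prediction is not $y$, the term $j=y$ is at most half of the left side. Since $s_j^q\ge s_j$,
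$$\bar R^w(g)\ge(1-\mathrm{Acc}(g))\frac{\log K}{2K}.$$
The model (2.1) has weighted risk at most $(e^{-8qM/K^2}+\epsilon)(2M+\log K)$. Take $M=K^2\log(1/\epsilon)/(8q)$, or let $M\to\infty$ if $\epsilon=0$. □

With a small enough floor, weighting thus lowers the width needed on noise-free problems from $(1-o(1))K$ to two.

## 5 Conclusion

We determined what order-preserving complementary risks learn through a narrow last layer. They fit one class per dimension and merge the others. For balanced cross-entropy, this solution is exactly optimal up to a sharp threshold. The results also give weighting a role beyond faster optimization: it changes which models can be trained consistently.

## A Proof of Lemma 3.1

Let $\phi(z)=e^{-z}-1+z$. The ratio $\phi(z)/z^2$ is decreasing, and $\phi(2)/4>0.28$. Call a sequence $\phi_K$ *regular* if each $\phi_K$ increases away from zero on both half-lines and $\phi_K=(1+o(1))\phi$ uniformly on $[-2,2]$. For large $K$, regularity gives
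$$\sum_j\phi_K(r_j)\ge0.27\min(\|r\|^2,4).$$

**Cross-entropy and focal loss.** Let $f(z)=-(1-z)^\gamma\log z$ with $\gamma\ge0$. Then
$$f''(z)=\frac{(1-z)^\gamma}{z^2}+\frac{2\gamma(1-z)^{\gamma-1}}z+\gamma(\gamma-1)(1-z)^{\gamma-2}\log\frac1z.$$
This is positive on $(0,1)$ because $\log(1/z)\le(1-z)/z$. Also, $z^2f''(z)\to1$ and $-zf'(z)\to1$ as $z\to0$.

Put $z_0=1/(K-1)$ and $\Lambda=z_0^2|f'(z_0)|$, and define the shift by $s_j(-u)=z_0e^{-v_j}$. Expanding around $z_0$ and using $\sum_js_j=1$ gives $L^*=f(z_0)$ and
$$c_y=e^{-a}+\sum_{j\ne y}\phi_K(r_j),\qquad\phi_K(z)=\frac{f(z_0e^{-z})-f(z_0)-z_0f'(z_0)(e^{-z}-1)}{z_0|f'(z_0)|}.$$
Convexity and the two limits above make $\phi_K$ regular. This proves (N1) and (N2) with $\alpha=1$ and $\theta=0$. For (N3), take $v_j=-\log(1-\mu_j)$. For cross-entropy, $\phi_K=\phi$, $\Lambda=1/(K-1)$ and $L^*=\log(K-1)$.

**One-versus-all loss.** Here
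$$L_y(u)=\mathrm{sp}(-u_y)+\sum_{j\ne y}\big[\mathrm{sp}(-u_j)+u_j/(K-1)\big].$$
Each bracket is convex and minimized at $\log(K-2)$. Take $v=u-\log(K-2)\mathbf 1$ and $\Lambda=\log(1+1/(K-2))$. The second derivative of the bracket is $(1+o(1))\Lambda e^{-v_j}$ for $|v_j|\le2$. Thus
$$c_y=\Lambda^{-1}\log\big(1+e^{-a}/(K-2)\big)+\sum_{j\ne y}\phi_K(r_j)$$
with $\phi_K$ regular. The first term is at least $e^{-\max(a,0)}$ by concavity and monotonicity of the logarithm. It equals $1-a+o(|a|)$ for $|a|\le\zeta$. All three properties follow as before.

**Pairwise loss.** Choose the shift with $\sum_{j\ne y}r_j=0$. Put $\Lambda=\log2$ and $\chi(z)=2\log\cosh(z/2)$. Then
$$\Lambda c_y=\frac1{K-1}\sum_{j\ne y}\mathrm{sp}(r_j-a)+\frac1{K-1}\sum_{\substack{j<k\\ j,k\ne y}}\chi(r_j-r_k).$$
The first term lies between $\mathrm{sp}(-a)$ and $\mathrm{sp}(-a)+O(\|r\|^2/K)$, and $\mathrm{sp}(-a)\ge\Lambda e^{-\max(a,0)}$. Integrating the mixed derivative gives
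$$\chi(z-z')=\chi(z)+\chi(z')-zz'/2+O\big(|zz'|(|z|+|z'|)\big).$$
The remainders sum to $O(\sqrt K\|r\|^3)$. So for $\|r\|\le2$, the second term is $(1+o(1))\sum_j\chi(r_j)$. It is non-decreasing along rays in $r$, and $\chi(z)\ge0.31\Lambda z^2$ on $[-2,2]$. This proves (N1).

Since $\chi(z)\sim z^2/4$ at zero and $\langle\mathbf 1,v\rangle=a$, (N2) holds with $\alpha=1/(2\log2)$ and $\theta=1$. For (N3), take $u=\mu$. □

## B Structure of Near-Optimal Configurations

Suppose that $1\le\omega_y\le\kappa$. We write $c(I)$ and $\omega(I)$ for sums over an index set $I$. Set $A=1+8\sqrt\kappa$ and
$$S=\{y:c_y\le e^{-A}\},\quad T=[K]\setminus S,\quad t=|T|,\quad T^*=\{d+1,\dots,K\}.$$
By Lemma 3.2, the classes in $S$ are classified correctly. Split $T$ into $T_0$, where $\|v^y\|\le\zeta$, and the remainder $T_1$.

Choose a $(d+1)$-dimensional subspace $V$ containing $\mathbf 1$ and all differences $v^y-v^{y'}$. Let $P$ be the orthogonal projection onto $V$ and let $Q=I-P$. Then $b=Qv^y$ does not depend on $y$. Define
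$$\tau_y=\|P(e_y-\mathbf 1_T/t)\|^2,\quad\tau=\sum_{y\in T}\tau_y,\quad\xi=Q\mathbf 1_S,\quad\Delta=\sum_{y\in S}\|Qe_y\|^2+\frac{\|\xi\|^2}t.$$
For $y\in S$, subtract from $v^y$ the mean of its entries off $y$, and write the result as $a_y'e_y+\tilde r^y$ with $\tilde r^y_y=0$. By Lemma 3.2, $a_y'\ge a_y-1\ge A-1$ and
$$D:=\sum_{y\in S}\|\tilde r^y\|^2\le4c(S).$$

**Lemma B.1.** Suppose that $m\ge K/(3\log K)$ and $\mathcal C\le\omega(T^*)+1$. Then:

**(a)** $t=m+O(1)$, $\omega(T)\le\omega(T^*)+O(1)$, $|T_1|=O(\zeta^{-2})$, and
$$c(S)+t\|b\|^2+\sum_{T}\big(\|Pe_y\|^2+\min(\|v^y\|^2,1)\big)+\sum_{T_0}|a_y|=O(1).$$

**(b)** If $y\in T_1$ and $\|\mu\|=O(t^{-1/2})$, then
$$c_y\ge1-(1-\eta)\|P(e_y-\mu)\|^2+\eta\min(\|v^y\|^2,1)-o(\zeta^2).$$

**(c)** $\tau=t-m+\Delta$. Moreover, for some $0\le\sigma\le(1+o(1))K/\log K$,
$$\|\xi-\sigma b\|^2\le o(t)D,\qquad\Delta\le\frac{\|\xi\|^2}t+o(t)\|b\|^2+\frac D{32\kappa}.$$

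*Proof.* (a) Let $\lambda_y$ be the diagonal entries of the projection onto $V+\mathbb Rb$. They satisfy $a_y^2\le\lambda_y\|v^y\|^2$, $\|Pe_y\|^2\le\lambda_y\le1$ and $d+1\le\sum\lambda_y\le d+2$. Therefore
$$\sum_y\omega_y(c_y-1+\lambda_y)\le1+2\kappa.$$
By Lemma 3.2, each of $c(S)$, $\sum_S(1-\lambda_y)$ and $\sum_T(\lambda_y+\min(\|v^y\|^2,1))$ is $O(1)$. Hence $|S|=d+O(1)$. The other claims follow from $c_y\ge1-\lambda_y$, $\|b\|\le\|v^y\|$ and $2|a_y|\le\lambda_y+\|v^y\|^2$.

(b) Since $a_y=\langle Pe_y,v^y\rangle+b_y$, Lemma 3.2 applies with $\lambda=\min\{1,(\|Pe_y\|+\|b\|/\zeta)^2\}$. This differs from $\|P(e_y-\mu)\|^2$ by $O(t^{-1/2}/\zeta)=o(\zeta^2)$.

(c) Let $\Pi$ be the projection onto the zero-sum vectors supported on $T$. Then $\tau=\operatorname{tr}P\Pi$, and $\Delta=\operatorname{tr}Q(I-\Pi)$ because $Q\mathbf 1_T=-\xi$. Thus
$$\tau-\Delta=\operatorname{tr}\Pi-\operatorname{tr}Q=(t-1)-(m-1).$$

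For $y\in S$ we have $Qe_y=(b-Q\tilde r^y)/a_y'$. Put $\sigma=\sum_S1/a_y'$ and $\sigma_2=\sum_S(a_y')^{-2}$. Since $\sum_Se^{-a_y'}=O(1)$, all but $O(K/\log^3K)$ members of $S$ have $a_y'\ge\log K-3\log\log K$. This gives the bound on $\sigma$, and $\sigma_2=O(K/\log^2K)=o(t)$. Finally,
$$\|\xi-\sigma b\|^2\le\sigma_2D,\qquad\sum_S\|Qe_y\|^2\le2\sigma_2\|b\|^2+\frac{2D}{(A-1)^2}.\qquad\square$$

## C Proof of Theorem 3.1

**Upper bound.** Let $\mu^*$ be the prior conditioned on $T^*$, and let $p^*=\mu^*-\theta\mathbf 1/K$. Give each of the first $d$ classes a vector of arbitrarily small cost. Give all other classes the vector that (N3) provides for $\mu^*$. This uses $d+1$ points, so it is a configuration. By (N2),
$$\mathcal C^*\le\omega(T^*)\big(1-\tfrac\alpha2\|p^*\|^2\big)+o(1).\tag{C.1}$$
Hence Lemma B.1 applies whenever $\mathcal C-\mathcal C^*\to0$.

**Lower bound.** Let $\mu$ be the prior conditioned on $T$, and put
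$$p=\mu-\theta\mathbf 1/K,\qquad n^y=e_y-\mu,\qquad z^y=v^y-p,\qquad\beta=Qz^y=b-Qp.$$
Both $\|p\|$ and $\|\beta\|$ are $O(t^{-1/2})$. For $y\in T_0$, (N2) reads
$$c_y=1-\tfrac\alpha2\|p\|^2-\alpha\langle n^y,p+\beta\rangle-\alpha\langle Pn^y,z^y\rangle+\tfrac\alpha2\|z^y\|^2+o(|a_y|+\|v^y\|^2).$$
On $T_0$, use $\langle Pn,z\rangle\le\frac34\|Pn\|^2+\frac13\|z\|^2$. On $T_1$, use Lemma B.1(b). For every $y\in T$ we obtain
$$c_y\ge1-\tfrac\alpha2\|p\|^2-\alpha\langle n^y,p+\beta\rangle-(1-\eta)\|Pn^y\|^2+\eta\min(\|z^y\|^2,1)-\delta_y,$$
where $\sum_T|\delta_y|=o(1)$ by Lemma B.1(a).

We sum with weights $\omega_y$. We have $\sum_T\omega_yn^y=0$. Since a weighted mean minimizes weighted squared distance, $\sum_T\omega_y\|Pn^y\|^2\le\sum_T\omega_y\tau_y$.

Now assign the number $1$ to each $y\in S$ and $\tau_y$ to each $y\in T$. These numbers lie in $[0,1]$ and sum to $d+\Delta$. Their $\omega$-weighted sum is therefore at most $\sum_{y\le d}\omega_y+\kappa\Delta$. With $Z=\sum_T\min(\|z^y\|^2,1)$, it follows that
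$$\mathcal C\ge\omega(T^*)-\tfrac\alpha2\omega(T)\|p\|^2+c(S)-\kappa\Delta+\eta(\tau+Z)-o(1).\tag{C.2}$$

**Comparison.** Here $t\asymp K$, so $\sigma=o(t)$. Lemma B.1 gives $\|\xi\|^2/t=o(1)$ and $\kappa\Delta\le c(S)/8+o(1)$. It also gives
$$\sum_{y\in T\triangle T^*}|\omega_y-\omega_{d+1}|=\omega(T)-\omega(T^*)-(t-m)\omega_{d+1}=O(1).$$
So the sums of $\omega_y$, and of $\omega_y^2$, over $T$ and $T^*$ differ by $O(1)$. Consequently,
$$\omega(T)\|p\|^2=\frac{\sum_T\omega_y^2}{\omega(T)}-\frac{\theta\,\omega(T)}K=\omega(T^*)\|p^*\|^2+o(1).$$
Comparing (C.1) and (C.2) shows that $c(S)$, $\tau$, $Z$ and $\Delta$ tend to zero. The integer $t-m=\tau-\Delta$ is then eventually zero. This proves part 1.

**Accuracy.** For part 2, take $\kappa=\rho(0)/\rho(1)$. The classes in $S$ are correct and have mass $\sum_{y\le d}\pi_y+O(1/K)$. We show that only $o(K)$ classes in $T$ are correct.

Fix $0<\delta<\varepsilon/3$, and let $\nu$ be uniform on the $\lceil\delta K\rceil$ smallest indices of $T$. Since $\rho$ is continuous and strictly decreasing, there is $\eta_\delta>0$ such that
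$$\langle\nu,p\rangle-p_y\ge\eta_\delta/K$$
for all but $2\lceil\delta K\rceil$ members $y$ of $T$. If such a class is correct, then $v^y_y\ge\langle\nu,v^y\rangle$, so $\langle e_y-\nu,z^y\rangle\ge\eta_\delta/K$.

For large $K$ we have $Z=\sum_T\|z^y\|^2\ge t\|\beta\|^2$. By Cauchy–Schwarz and Lemma B.1(a),
$$\sum_T|\langle e_y-\nu,z^y\rangle|\le\sum_T\big(\|Pe_y\|\|z^y\|+|\beta_y|+\|\nu\|\|z^y\|\big)=O\big(\sqrt{Z/\delta}\big)=o(1).$$
Thus at most $2\delta K+o(K)$ classes in $T$ are correct, and $\delta$ is arbitrary.

Finally, (3.1) and the hypothesis on $g_K$ give $\mathbb E(\mathcal C-\mathcal C^*)\to0$. By Markov's inequality, the sampled configuration is within $o(1)$ of optimal with probability tending to one. The expected mass of its correct classes is $\mathrm{Acc}(g_K)$, which proves part 2. □

## D Proof of Theorem 3.2

Here $\kappa=1$. Define
$$B(t)=t(t-1)\log\frac t{t-1}=t-\sum_{k\ge1}\frac{t^{1-k}}{k(k+1)}=t-\frac12-O(1/t).$$
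By (3.1), formula (3.2) says that $\mathcal C^*=B(m)$. Appendix A gives
$$c_y=e^{-v_y}+\sum_{j\ne y}\phi(v_j),\tag{D.1}$$
where $\sum_je^{-v_j}=K-1$. This normalization minimizes the right side over all shifts.

For a set $T$ of size $t$, put $k_t=\log\frac t{t-1}$, $p=k_t\mathbf 1_T$, $n^y=e_y-\mathbf 1_T/t$ and $z^y=v^y-p$. The vector $p$ is normalized. Expanding (D.1) gives, exactly,
$$c_y=\frac{B(t)}t-\langle n^y,z^y\rangle+\sum_je^{-p_j}\phi(z^y_j)\qquad(y\in T).\tag{D.2}$$
Since $\sum_Tn^y=0$, any $t$ classes sharing a vector cost at least $B(t)$, with equality at $p$. Taking $t=m$ and fitting the other $d$ classes separately shows that $\mathcal C^*\le B(m)$.

**Part 1: the lower bound.** Take a configuration with $\mathcal C\le m+1$. Let $T$ be as in Appendix B, and put $\beta=Qz^y=b+k_t\xi$. Then $\|\beta\|\le\|b\|+\|p\|=O(t^{-1/2})$. We claim that, for every $y\in T$,
$$c_y\ge\frac{B(t)}t-\langle n^y,\beta\rangle-(1-\eta)\tau_y+\eta\min(\|Pz^y\|^2,1)+\big(\tfrac12-o(1)\big)\|\beta\|^2.\tag{D.3}$$

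On $T_0$, the last sum in (D.2) is at least $(\frac12-o(1))(\|Pz^y\|^2+\|\beta\|^2)$. The bound $\langle Pn^y,z^y\rangle\le\frac34\tau_y+\frac13\|Pz^y\|^2$ then gives (D.3).

On $T_1$, use Lemma B.1(b), $B(t)\le t$ and $\|z^y\|=(1+o(1))\|v^y\|$. The error term and the terms involving $\beta$ are $o(\zeta^2)$. They are absorbed by half of $\eta\min(\|v^y\|^2,1)\ge\eta\zeta^2$.

Next we bound $\Delta$. The identity $(1+\sigma k_t)\xi=\sigma\beta+(\xi-\sigma b)$, together with $k_t\ge1/t$ and Lemma B.1(c), gives
$$\frac{\|\xi\|}{\sqrt t}\le\frac\sigma{t+\sigma}\sqrt t\,\|\beta\|+o(1)\sqrt D.$$
The hypothesis on $m$ gives $\sigma/(t+\sigma)\le(\sqrt2+\varepsilon)^{-1}+o(1)$. Since $b=\beta-k_t\xi$, we also have $t\|b\|^2=O(t\|\beta\|^2+D)$. Hence
$$\Delta\le\big((\sqrt2+\varepsilon)^{-2}+o(1)\big)t\|\beta\|^2+\big(\tfrac1{32}+o(1)\big)D.$$
The first coefficient is below $\frac12$, which is where the threshold enters. For small $\eta$,
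$$(1+\eta)\Delta\le(\tfrac12-2\eta)t\|\beta\|^2+D/16.$$

Sum (D.3) and substitute $\tau=t-m+\Delta$. With $Z=\sum_T\min(\|z^y\|^2,1)$, this gives
$$\mathcal C\ge B(t)-t+m+c(S)-D/16+\eta(\tau+\Delta+Z).$$
Fix this $\eta$. Recall that $c(S)\ge D/4$, and note that $B(t)-t+m=B(m)+o(1)$. If $\mathcal C\le B(m)+\eta/2$, then $|t-m|\le\tau+\Delta<1$. So $t=m$ and
$$\mathcal C\ge B(m)+c(S)-D/16+\eta Z\ge B(m).\tag{D.4}$$
This proves (3.2).

**Part 1: bounded scores.** Let $F(z)=(K-1)\log(1+z/(K-1))$. Give $d$ classes the scores $2C_ge_y-C_g\mathbf 1$, and give the other $m$ their vector $p$. This configuration is feasible and costs
$$B(m)+dF(e^{-2C_g})\le B(m)+1/K.$$
Thus (D.4) applies to every feasible configuration that costs no more.

For $y\in S$, feasibility gives $a_y'\le2C_g$. Evaluating the loss directly,
$$c_y=F\Big(e^{-a_y'}+\sum_{j\ne y}\phi(\tilde r^y_j)\Big)\ge F(e^{-2C_g})+\|\tilde r^y\|^2/8.$$
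The inequality uses that the argument of $F$ is at most $1$, that $F'\ge\frac12$ on $[0,1]$, and that $\|\tilde r^y\|\le1$. By (D.4),
$$\mathcal C\ge B(m)+dF(e^{-2C_g})+D/16+\eta Z.$$
So the configuration above is optimal, and every optimal configuration has $|S|=d$ and $Z=0$. All classes in $T$ then receive the prediction $\min T$, and exactly $d+1$ classes are correct.

For a minimizer $g$, the sampled configuration is almost surely optimal. The events $\{y\in S\}$ are independent and their number is almost surely $d$, so $S$ is almost surely a fixed set. This completes part 1.

**Part 2.** Let $a=\log K+\log\log K$. Give $d+1$ classes the vectors $ae_y$. Give the remaining set $T$, of size $t=m-1$, the centroid of these vectors. Subtracting $\frac a2\mathbf 1$ throughout makes the configuration satisfy the score bound.

The centroid is a shift of $-z\mathbf 1_T$, where $z=a/(d+1)$. Since (D.1) evaluated at any shift is an upper bound,
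$$\mathcal C\le Ke^{-a}+t\big(e^z+(t-1)\phi(-z)\big)=m-\tfrac32+\tfrac12(1+tz)^2+o(1).$$
If $m>\sqrt K$, then $1+tz\le\sqrt2-\varepsilon+o(1)$ and $B(m)=m-\frac12-o(1)$. If $m\le\sqrt K$, then $tz=o(1)$ and $B(m)\ge m-2+B(2)>m-0.62$. In both cases $\mathcal C<B(m)$, whereas merging $m$ classes costs at least $B(m)$. □

## E Limitations

The results concern population risks, and no experiments were run. The collapse theorems need large $K$, and we have not computed how large. The experiments of Liu et al. (2023) have $d>K$ and lie outside this regime.

The tolerance in Theorem 3.1 cannot be relaxed to $O(K^{-2})$ for cross-entropy when $d\ge2$. Fitting $d-2$ classes and placing the rest on a tiny copy of (2.1) gives full accuracy at cost $\mathcal C^*+O(1)$. A run stopped short of the optimum may therefore classify better, although Corollary 3.1 still limits its margins.
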